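# Keyless Privacy in Quantized Dynamic Average Consensus: An Inverse-Square Law for Lipschitz Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic average consensus, agents exchange messages in order to follow the mean of their time-varying references. We ask whether they can follow it exactly and still hide the references from a passive eavesdropper who hears every message, with no shared key, secure link or hardness assumption. We work in discrete time, with quantized references, finite-rate links and a fixed tracking delay. Agents and eavesdroppers are finite-dimensional, time-varying Lipschitz systems with polynomially bounded states. An eavesdropper of order $d$ and Lipschitz constant $\Lambda$ has *access rate* $B=d\log_2\Lambda$. Every sample eventually leaks, so we ask how many of the latest samples can be kept secret at time $t\to\infty$. For bounded agent access rates and link rates, and large $B$, the answer is $\Theta(t/B^2)$: we construct a protocol and give a matching attack on all protocols. Moreover, one protocol can enforce a nondecreasing secrecy horizon $\ell(t)$ against all such eavesdroppers if and only if $\ell(t)=o(t)$. These protocols store a growing amount of data. A finite-memory variant, after a start-up period, hides the last $\Theta(B)$ samples from every random-access machine making $B$ memory accesses per step. It needs words of $\Omega(B^2\log B)$ bits and uses $\operatorname{polylog}B$ word operations per link and step.

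## 1. Introduction

Dynamic average consensus lets a network estimate the mean of signals that keep changing [1, 2]. It is used in distributed estimation, power systems and formation control [3]. The signals are often sensitive, and the messages usually travel over links that anyone can hear.

Zhang, Li, Wang, Louati and Chen [4] built an observer that recovers the references from the messages of a conventional algorithm. To defeat it, they adapted state decomposition [5] to moving references. Their aim was to keep the accuracy of consensus and resist every attack model without encrypted links. As Section 3 shows, however, any accuracy guarantee for the two sub-states of their scheme is also an accuracy guarantee for a first-order eavesdropper.

Other approaches weaken the goal or add a resource. Kia, Cortés and Martínez [6] give conditions that prevent unique reconstruction. Differential privacy costs accuracy [7] or protects differences between signals that decay over time [8]. Homomorphic encryption rests on a hardness assumption [9]. The recent masking schemes [10, 11] retain conventional tracking behavior, but set up their masks over encrypted links. The tutorial [3] suggests that time variation itself might help privacy.

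In this paper, we show that it does, and determine by how much. In an exact keyless protocol, the messages determine every reference sample, so constant references cannot be protected. But an observer can retrieve stored information only at a bounded rate, and it can be forced to fall behind a moving reference. For quantized references, finite-rate links, and the Lipschitz systems of Section 2, we prove the following.

- Every exact keyless protocol is broken, with lag $O(t/B^2)$, by an observer of access rate $B$, for all large $B$ (Theorem 1).
- Agents whose access rates and link rates do not depend on $B$ can track exactly and hide the last $t/(64B)^2$ samples from all observers of access rate $B$. For any $\ell(t)=o(t)$, a single protocol hides the last $\ell(t)$ samples from observers of every order and gain (Theorems 2 and 3).
- With long enough machine words, the construction also defeats random-access computers of bounded speed (Theorem 4).

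To our knowledge, these are the first unconditional privacy guarantees for exact dynamic consensus in which the agents share no secret and the eavesdropper hears and stores everything without noise.

The closest earlier work is on the bounded storage model [12, 13, 14], where the adversary must discard most of what it hears. Our adversary discards nothing. We borrow from that literature the use of extractors on a public random table [15] and the sampling argument of Dziembowski and Maurer [16]. Limits on retrieval appear in [17], for stored secrets. Keys from bivariate polynomials appear in [18], where a dealer keeps the polynomial secret; ours is public. Key agreement from a gap in effort goes back to Merkle [19], who needs an idealized one-way function. Section 5 adapts ideas from data structure lower bounds [20, 21].

Section 2 sets up the model, and Section 3 gives the attack. Section 4 develops the protocol. Section 5 treats digital eavesdroppers, Section 6 applies the results to formation control, and Section 7 concludes.

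## 2. Preliminaries

Logarithms are to base 2. Entropy and mutual information are written $H$ and $I$.

### 2.1. Dynamic Average Consensus

There are $n\ge2$ agents on a connected undirected graph. Agent $i$ has an arbitrary reference $r_i(t)\in\{0,\dots,R\}$, $t=0,1,\dots$, where $R\ge1$.

At step $t$, the agent reads $r_i(t)$, the messages sent to it at step $t-1$, and a fixed number of fresh private random bits. It then outputs an estimate $x_i(t)$ and a message to each neighbor, all from fixed finite alphabets. Update laws and initial states are public, and the random bits of different agents are independent. We call such a protocol *keyless*. It is *exact* if, for some fixed delay $\Delta$, every execution satisfies

$$x_i(t+\Delta)=\frac1n\sum_{j=1}^n r_j(t)\qquad\text{for all } i,t. \tag{1}$$

We write $T(t)$ for all messages of step $t$, and $T[\tau,t]$ for those of steps $\tau,\dots,t$.

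Without privacy, (1) is easy to achieve. Take a rooted spanning tree of depth $\delta$, with agent $i$ at depth $\delta_i$. Each agent computes

$$m_i(t)=r_i(t-\delta+\delta_i)+\sum_{j\text{ child of }i}m_j(t-1) \tag{2}$$

and sends it to its parent, taking values at negative times to be zero. The root obtains $\sum_jr_j(t-\delta)$, which is relayed down the tree. With suitable buffers, (1) holds for $\Delta=2\delta$. This *conventional algorithm* is deterministic and finite-state. It sends $\rho=\lceil\log(nR+1)\rceil$ bits per step on each of $2(n-1)$ directed links.

### 2.2. Access Rate

**Definition 1.** A *Lipschitz system* has the form

$$z(t+1)=F_t(z(t),u(t)),\qquad y(t)=G_t(z(t),u(t)), \tag{3}$$

with $z(t)\in\mathbb R^d$, a fixed initial state, and a finite input alphabet. In the maximum norm, we require that:

- every $F_t(\cdot,u)$ is $\Lambda$-Lipschitz, for some $\Lambda\ge2$;
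- every $G_t(\cdot,u)$ is $\Lambda'$-Lipschitz, for some $\Lambda'\ge1$;
- $\|z(t)\|$ is bounded by one polynomial in $t$, for all input sequences.

Its *access rate* is $d\log\Lambda$.

The maps need not be efficiently computable, and the state has infinite precision. The class contains linear time-invariant observers without exponentially growing modes, of any gain. It also contains sampled Lipschitz differential equations and recurrent networks with bounded states. Except in Section 5, both agents and eavesdroppers are Lipschitz systems.

Such a system can record its whole input history, but only a limited part of the record can affect the near future.

**Lemma 1.** *Consider a system of access rate $B$, and let $\tau\le t$ with $t\ge2$. The inputs before $\tau$ have a summary of $B(t-\tau)+O(\log t)$ bits with the following property. For each $t'\in[\tau,t]$, the summary and $u(\tau),\dots,u(t')$ determine $y(t')$ to within $1/t$. The implied constant depends only on the system.*

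*Proof.* Round $z(\tau)$ to a grid of mesh $\Lambda^{-(t-\tau)}/(t\Lambda')$. At most $(\operatorname{poly}(t)\Lambda^{t-\tau})^d$ grid points occur. Restarting (3) from the rounded state changes each output up to time $t$ by at most $1/t$. ∎

If the outputs lie in a finite alphabet and $t$ is large, they are determined exactly.

To construct systems, we use *schedules*. A schedule is a fixed collection of jobs. A job occupies a nonempty integer interval $[t_0,t_1)$ and evaluates a fixed function of a fixed finite list of bits. Each argument is either an input bit received at a step $\le t_0$, or a result bit of a job with right endpoint $\le t_0$. The output $y(t)$, from a fixed finite alphabet, is part of the result of a job on $[t,t+1)$.

A job with $a$ arguments has *load* $\lceil a/(t_1-t_0)\rceil$. The *width* of a schedule is the largest total load at any step.

**Lemma 2.** *A schedule of width $\nu$ is realized by a scalar Lipschitz system with states in $[0,1]$ and access rate $2\nu+2$.*

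*Proof.* See Appendix A. ∎

### 2.3. Privacy Definition

An eavesdropper knows the protocol, receives $T(t)$ at every step from $t=0$ on, and outputs $y(t)\in[0,1]$. It is an *observer* if it is a Lipschitz system. Define

$$\operatorname{Adv}(t,\ell)=\max_{r,r'}\big|\mathbb E_r\,y(t)-\mathbb E_{r'}\,y(t)\big|, \tag{4}$$

where $r,r'$ range over reference trajectories of the whole network that agree at all times $\le t-\ell$. The expectations are over the agents' random bits.

**Definition 2.** A protocol has *secrecy horizon* $\ell(t)>0$ against an eavesdropper if $\operatorname{Adv}(t,\ell(t))\to0$ as $t\to\infty$.

The eavesdropper thus cannot distinguish any two recent histories, even if the older history is built into its maps. The two histories need not have the same average, so the average is hidden too.

## 3. Privacy Attack Model

We begin with the continuous-time scheme of [4]:

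$$\dot x_i^\alpha=f_i^\alpha+v_i+\kappa(x_i^\beta-x_i^\alpha),\qquad \dot x_i^\beta=f_i^\beta+\kappa(x_i^\alpha-x_i^\beta).$$

Here the states $x_j^\alpha$ are transmitted, and $v_i=\kappa\sum_ja_{ij}(x_j^\alpha-x_i^\alpha)$ with adjacency weights $a_{ij}$. The decomposition satisfies $f_i^\alpha+f_i^\beta=2\dot r_i$ and $x_i^\alpha(0)+x_i^\beta(0)=2r_i(0)$. Adding the equations gives $x_i^\alpha+x_i^\beta=2r_i+\int_0^tv_i$. The estimate $\hat r_i=x_i^\alpha-\frac12\int_0^tv_i$ therefore satisfies

$$r_i-\hat r_i=\tfrac12(x_i^\beta-x_i^\alpha). \tag{5}$$

Whenever both sub-states are within $\epsilon$ of the average, the eavesdropper is within $\epsilon$ of $r_i$. This is consistent with [4, Theorem 3], whose indistinguishable executions have no common error bound.

We now attack all protocols in the model of Section 2.

**Theorem 1.** *Consider an exact keyless protocol that sends $\mu$ bits per step in total, and whose agents have access rates summing to $h$.*

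1. *Every sample $r_p(\theta)$ is a function of $T[0,\theta+\Delta]$. In particular, some observer recovers constant references in finite time.*
2. *Let $0<\eta<1$, $J=\lceil3h/\eta\rceil$ and $C=64\mu(Jh+\mu)$. Let $B\ge C$, and let $\ell$ be nondecreasing with $\limsup_t\ell(t)/t>C/B^2$. Then some observer of access rate at most $B$ has $\limsup_t\operatorname{Adv}(t,\ell(t))\ge1-\eta$.*

*Proof.* Regard agent $p$ as one party and the remaining agents as another. Suppose that they hold data $A$ and $A'$, and that $\Pi$ is public. If $V$ is a function of $(A,\Pi)$, the chain rule gives

$$I(A;A'\mid\Pi)-I(A;A'\mid\Pi,V)=I(V;A'\mid\Pi)\ge0. \tag{6}$$

The same holds with the parties exchanged, so publishing a message never increases their conditional mutual information [22]. If $V$ is also a function of $(A',\Pi)$, the decrease equals $H(V\mid\Pi)$.

For the first claim, make all reference samples up to time $\theta+\Delta$ independent and uniform. Let $A,A'$ be the parties' references and random bits up to that time, so $I(A;A')=0$. By (1), both parties know $r_p(\theta)$ at time $\theta+\Delta$. Hence (6) gives $H(r_p(\theta)\mid T[0,\theta+\Delta])=0$. Every execution of this length has positive probability, so the sample is a function of the transcript. One job evaluates this function, and Lemma 2 gives the observer.

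For the second claim, put $\nu=\lfloor B/2\rfloor-1\ge B/4$. Fix a large time $\tau$ and let $s=\lceil\mu\tau/\nu\rceil$. Set all references to zero, except that $U_j=r_p(\tau+j)$, $0\le j<2s$, are independent uniform bits.

*Step 1: compress the past.* Apply Lemma 1 to each agent on $[\tau,\tau+2s+\Delta]$. Let $X$ be the summary of agent $p$, and let $Y$ collect the other summaries. Append $T(\tau-1)$ to both. For large $\tau$, each has at most $3hs$ bits. By (6), $X$ and $Y$ are independent given $T^-=T[0,\tau-1]$.

Using independent randomness $\omega$, draw $Y_1,\dots,Y_J$ independently from the law of $Y$ given $T^-$. For each $i<J$, the tuple $(X,Y_1,\dots,Y_i,Y)$ has the same law as $(X,Y_1,\dots,Y_{i+1})$. Therefore

$$\sum_{i=0}^{J-1}I(X;Y\mid Y_1,\dots,Y_i)=I(X;Y_1,\dots,Y_J)\le3hs.$$

So some prefix $Z=(Y_1,\dots,Y_i)$ satisfies $I(X;Y\mid Z)\le\eta s$. It is a function of $(T^-,\omega)$ and has at most $3Jhs$ bits.

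*Step 2: find an exposed sample.* Now let $A$ consist of $X$, the bits $U_j$, and the random bits of agent $p$ in the window. Let $A'$ consist of $Y$ and the other agents' random bits in the window. Then $I(A;A'\mid Z)=I(X;Y\mid Z)$. Each message in the window is a function of its sender's data and the earlier messages in the window.

Starting from $\Pi=Z$, publish these messages in order, and publish $U_j$ after step $\tau+j+\Delta$. Just before that, the public information is

$$\Pi_j=(Z,\ T[\tau,\tau+j+\Delta],\ U_0,\dots,U_{j-1}),$$

and both parties know $U_j$ by (1). Summing the decreases in (6) gives

$$\sum_{j=0}^{2s-1}H(U_j\mid\Pi_j)\le\eta s.$$

Choose $j\in[s,2s)$ with $H(U_j\mid\Pi_j)\le\eta$, and put $\theta=\tau+j$. The binary entropy of $a$ is at least $2\min(a,1-a)$. Thus the best guess $\varphi(\Pi_j)$ of $U_j$ errs with probability at most $\eta/2$, and

$$\mathbb E[\varphi\mid U_j=1]-\mathbb E[\varphi\mid U_j=0]\ge1-\eta. \tag{7}$$

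The variables $\omega$ and $(U_i)_{i\ne j}$ are independent of $U_j$. By averaging, we can fix their values so that (7) still holds. This gives a deterministic test and two reference trajectories that differ only at time $\theta$.

*Step 3: run the test in time.* One job computes $Z$ from the $\mu\tau$ bits of $T^-$ during $[\tau,\tau+s)$. A second job starts at $\theta+\Delta\ge\tau+s$ and computes $\varphi$ from $Z$ and $T[\tau,\theta+\Delta]$. It has at most $3(Jh+\mu)s$ arguments. With load at most $\nu$, its result can be output at a time $t\ge\tau$ satisfying

$$t-\theta=\Delta+\Big\lceil\frac{3(Jh+\mu)s}{\nu}\Big\rceil\le\frac{4\mu(Jh+\mu)\tau}{\nu^2}\le\frac{C\tau}{B^2}$$

for large $\tau$. If $\ell(\tau)>C\tau/B^2$, then $\theta>t-\ell(t)$, and (7) gives $\operatorname{Adv}(t,\ell(t))\ge1-\eta$.

There are arbitrarily large such $\tau$. Choose a sequence of them sparse enough that the jobs are disjoint, and output zero at all other times. The schedule has width at most $\nu$, so Lemma 2 gives an observer of access rate at most $B$. ∎

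## 4. Privacy Preservation via Private Precomputation

Our protocol masks the messages of the conventional algorithm with bits derived from large public tables. Each agent knows early which part of a table it will need and prepares that part. The eavesdropper finds out too late.

There are two stages. The first produces keys at a rate of order $1/B$, which stay secret for a time of order $t/B$. The second expands them to the full message rate, and shortens their life by another factor of order $B$.

### 4.1. Protocol Design

Let $M$ be a uniform table and $\xi$ an independent uniform seed. A map $\Psi(M,\xi)$ is *$(\lambda,\epsilon)$-resilient* if, for every function $W$ of $M$ with at most $2^\lambda$ values, $(W,\xi,\Psi(M,\xi))$ is within $\epsilon$ in total variation of $(W,\xi,U)$. Here $U$ is an independent uniform string.

**Lemma 3.**

1. *Let $w$ be even. Let $M$ range over the polynomials over $\mathrm{GF}(2^w)$ spanned by $m$ fixed monomials of total degree less than $g$. Let $\xi=(a,c)$ consist of an evaluation point and a field element. The first $w/2$ bits of $cM(a)$, in any fixed binary basis, form a $((m-1)w,\ \frac12\sqrt g\,2^{-w/4})$-resilient map.*
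2. *If $N$ is sufficiently large and $4\log N\le\sigma\le N/16$, there is an $(N/2,\ 2^{1-\sigma/4})$-resilient map with an $N$-bit table, a $\sigma$-bit seed, and any prescribed output length up to $N/16$.*

*Proof.* These are standard extractor facts; see Appendix B. ∎

Divide time into epochs $e=0,1,\dots$. Epoch $e$ has $q_e$ rounds, each round has $k_e$ blocks, and each block has $D_e$ steps. These parameters are powers of two with $k_e\ge q_e\ge16$ and $D_e\ge8q_e$. From one epoch to the next, each either stays fixed or doubles.

Dropping the index $e$, put

$$N=\rho kD,\qquad w=N/q,\qquad \sigma=\frac{w}{2k}=\frac{\rho D}{2q},\qquad \mathbb F=\mathrm{GF}(2^w).$$

Fix a public map $\Phi:\{0,1\}^N\times\{0,1\}^\sigma\to\{0,1\}^{\rho D}$ for each epoch.

The first three epochs use no masks. For each epoch $e\ge3$, every directed tree link $i\to j$ independently runs the following procedure, with the parameters of epoch $e$. Random choices are uniform, and sampling and transmission are spread evenly over the stated period.

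1. **During epoch $e-3$.** Agent $i$ draws and sends a bivariate polynomial $Q$ over $\mathbb F$, of degree less than $q$ in each variable. Privately, $i$ draws $a_1,\dots,a_q\in\mathbb F$ and $j$ draws $b_1,\dots,b_q\in\mathbb F$.
2. **During epoch $e-2$.** Agent $i$ computes the coefficients of every $Q(a_m,\cdot)$. Agent $j$ computes those of every $Q(\cdot,b_m)$.
3. **Two rounds before round $m$ of epoch $e$.** Agent $i$ sends $a_m$, a fresh $c_m\in\mathbb F$, and a fresh table $P_m\in\{0,1\}^N$. Agent $j$ sends $b_m$.
4. **One round before round $m$.** From its prepared univariate polynomial, each agent computes
$$K_m=\text{the first } w/2 \text{ bits of } c_mQ(a_m,b_m).$$
It splits $K_m$ into $k$ seeds $\xi_{m,1},\dots,\xi_{m,k}$ of $\sigma$ bits, and computes the masks $\Phi(P_m,\xi_{m,l})$.
5. **In block $l$ of round $m$.** Agent $i$ adds $\Phi(P_m,\xi_{m,l})$ bitwise modulo 2 to its conventional messages, using $\rho$ bits per step. Agent $j$ removes the mask.

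### 4.2. Convergence and Privacy

**Theorem 2.** *For all admissible parameters and all maps $\Phi$, the protocol is keyless and exact, with the delay of the conventional algorithm. It sends $O(\rho)$ bits per link and step. Each agent is a scalar Lipschitz system whose access rate is bounded in terms of $n$ and $R$ only.*

*Proof.* Both endpoints compute the same masks, so the conventional algorithm runs unchanged.

The polynomial $Q$ has $q^2w=\rho qkD$ bits, which is $\rho$ times the length of epoch $e$. The job in step 2 has at most twice that many arguments. Step 3 transmits at most $2N$ bits. The job in step 4 has at most $3N$ arguments, since a prepared polynomial has $qw=N$ bits. Here $N$ is $\rho$ times the length of a round.

Consecutive epochs differ in length by a factor of at most 8, and their rounds by at most 4. Hence all transmission rates, random-bit rates and loads are $O(\rho)$ per link. At most one job of each kind is active for a link at any time.

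One further job at each step updates the conventional algorithm and produces the output. It reads the algorithm's finite state, the current input, and $O(\rho)$ prepared bits per link. Lemma 2 completes the proof. ∎

The privacy analysis replaces keys and masks by uniform strings, one at a time.

**Lemma 4.** *Let $M,\xi,\Omega$ be independent, with $M,\xi$ uniform. Let $V=\Psi(M,\xi)$, where $\Psi$ is $(\lambda+\lambda',\epsilon)$-resilient. Suppose that:*

1. *$T[0,\tau-1]$ is a function of $(M,\Omega)$.*
2. *$T[\tau,t]$ is a function of $(\xi,V,\Omega,W')$, where $W'$ is a $\lambda'$-bit function of $(M,\Omega)$.*
3. *For each value of $\Omega$, there are $\lambda$-bit functions $W_1,\dots,W_L$ of $M$ and $[0,1]$-valued functions $f_1,\dots,f_L$ such that, for every continuation $T[\tau,t]$,*
$$\Big|y(t)-\sum_{\pi=1}^Lf_\pi(W_\pi,T[\tau,t])\Big|\le\epsilon'.$$

*Then replacing $V$ in condition 2 by an independent uniform string changes $\mathbb Ey(t)$ by at most $L\epsilon+2\epsilon'$.*

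*Proof.* Fix $\Omega$. The term with index $\pi$ is a $[0,1]$-valued function of $((W_\pi,W'),\xi,V)$, so its expectation changes by at most $\epsilon$. Sum over $\pi$, add the two approximation errors, and average over $\Omega$. ∎

By Lemma 1, an observer of access rate at most $B$ satisfies condition 3 with

$$L=1,\qquad\epsilon'=1/t,\qquad\lambda=B(t-\tau)+O(\log t). \tag{8}$$

**Theorem 3.** *The exact keyless protocol of Theorem 2 has the following properties.*

1. *For every $B\ge1$, its parameters can be chosen to give secrecy horizon $t/(64B)^2$ against all observers of access rate at most $B$.*
2. *For every positive $\ell(t)=o(t)$, its parameters can be chosen to give secrecy horizon $\ell(t)$ against all observers.*

*Proof.* Take $k_e=q_e$ and $D_e=8q_0\,2^e$, with $q_e\le\max(q_0,e)$. For large $e$, choose $\Phi$ from part 2 of Lemma 3; for the remaining epochs, choose it arbitrarily. If $t$ lies in epoch $e\ge1$, summing the epoch lengths gives

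$$t<2q_e^2D_e=4q_e^2D_{e-1}. \tag{9}$$

In particular, $\log t=O(e)=o(D_{e-1})$.

Fix an observer of access rate at most $B$, and suppose that $q_e\ge16B$ for all large $e$. We show that $\operatorname{Adv}(t,D_{e-1})\to0$. Call the block containing $t$ and its predecessor the *recent blocks*. They contain the last $D_{e-1}$ steps. Fix a reference trajectory, which fixes all conventional messages. In each replacement below, the parameters are those of the epoch in which the key or mask is used.

*Stage 1: replace the keys.* For each link and each round $m$ containing a recent block, replace $K_m$ by an independent uniform string. Apply Lemma 4 with $M=Q$ and $\xi=(a_m,b_m,c_m)$. Let $\Omega$ be all other randomness, including earlier replacements, and let $\tau$ be the start of step 3 for round $m$.

No message before $\tau$ depends on $\xi$, so condition 1 holds. The transmission of $Q$ ends before $\tau$. Later messages depend on $Q$ only through $K_m$ and the other keys derived from $Q$. Let $W'$ consist of those other keys. Then condition 2 holds with $\lambda'\le qw/2=N/2$.

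The window $[\tau,t]$ lies within three rounds and one further block, so it has at most $3kD+2D\le4kD$ steps. By (8), for large $t$,

$$\lambda+\lambda'\le4BN+N/2+O(\log t)\le qN-N/q=(q^2-1)w.$$

Part 1 of Lemma 3, with $q^2$ monomials and $g=2q$, bounds the change in $\mathbb Ey(t)$ by $\sqrt q\,2^{-w/4}+2/t$.

*Stage 2: replace the masks.* The seeds of the recent blocks are now independent and uniform. On each link, replace the two recent masks by independent uniform strings, starting with the later one. For block $l$ of round $m$, apply Lemma 4 with $M=P_m$, $\xi=\xi_{m,l}$, and $\tau$ the first step of the block.

No earlier message depends on this seed. Any later mask in the window has already been replaced, so $T[\tau,t]$ depends on $P_m$ only through the mask in question. Thus $\lambda'=0$. The window has at most $3D$ steps, and for large $t$,

$$\lambda\le3BD+O(\log t)\le\rho kD/2=N/2.$$

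The change in $\mathbb Ey(t)$ is therefore at most $2^{1-\sigma/4}+2/t$.

There are at most $8(n-1)$ replacements in the two stages. Their total error tends to zero, uniformly in the references. After them, every conventional message in the recent blocks is covered by an independent uniform mask.

If $r,r'$ agree up to time $t-D_{e-1}$, their conventional messages agree before the recent blocks. The modified transcripts $T[0,t]$ then have the same law under $r$ and $r'$. This proves $\operatorname{Adv}(t,D_{e-1})\to0$.

For the first claim, let $q_e$ always be the least power of two that is at least $16B$. Then $q_e<32B$, and (9) gives $D_{e-1}>t/(64B)^2$.

For the second claim, put $\gamma_e=\inf_{t\ge2^e}t/\ell(t)$, which is nondecreasing and tends to infinity. Start from $q_0=16$, and double $q$ at epoch $e$ whenever the new value is at most $\min(e,\sqrt{\gamma_e}/2)$. Then $q_e\to\infty$, and eventually $4q_e^2\le\gamma_e$. For $e\ge1$, every $t$ in epoch $e$ is at least $2^e$. So (9) gives $\ell(t)\le t/\gamma_e<D_{e-1}$ for large $e$. The condition $q_e\ge16B$ eventually holds for every observer. ∎

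The link rates and access rates in Theorem 2 do not depend on $B$. With such rates fixed, Theorems 1 and 3 show that the optimal horizon is $\Theta(t/B^2)$ for large $B$. They also settle the case of an unknown observer.

**Corollary 1.** *Let $\ell$ be positive and nondecreasing. In the model of Section 2, some exact keyless protocol has secrecy horizon $\ell$ against all observers if and only if $\ell(t)=o(t)$.*

*Proof.* Theorem 3 gives sufficiency. If $\limsup\ell(t)/t>0$, apply Theorem 1 with $B$ large enough. ∎

**Remark 1.** The agents in Theorem 3 store a growing amount of data, and the map $\Phi$ is not explicit. Their scalar realization shows that they need no ability denied to the eavesdropper. It is not a noise-tolerant analog design. The next section gives an explicit version with finite memory.

## 5. Extension to Digital Eavesdroppers

A random-access computer can jump to any stored item, so Lemma 1 does not apply to it. We model it as a cell-probe machine [23].

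In this section $\rho$ is the word length, and conventional messages are padded to one word. A *$B$-probe machine* has $2^\rho$ cells of $\rho$ bits, with arbitrary fixed initial contents. At step $t$, it sees $t$ and $T(t)$, adaptively reads and possibly overwrites at most $B$ cells, and outputs $y(t)\in[0,1]$. Computation is free, but only the cells persist between steps. This covers every program on $\rho$-bit words that makes at most $B$ accesses per step, counting accesses to registers.

The agents are random-access computers with the same word length. Their unit-cost operations include drawing a random word and multiplying in $\mathrm{GF}(2^\rho)$.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $B\ge1$ be an integer, let $D\ge2^{11}B$ be a power of two, and let*

$$\rho\ge\max\{C_1B^2\log D,\ \log(nR+1)\}.$$

*Then there is an exact keyless protocol such that:*

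1. *Masking a link takes $O(1)$ transmitted words and $(\log D)^{O(1)}$ operations per step, and $O(B^3D)$ words of memory.*
2. *Every $B$-probe machine has $\operatorname{Adv}(t,D)\le16n\,2^{-D}$ for all $t\ge C_1B^3D$.*

*Proof.* Use the protocol of Section 4 with constant parameters. Let $q$ be the least power of two that is at least $128B$, and let $k=q^2$. Then $q<256B$ and $D\ge8q$.

*The mask generator.* Let $\mathbb F'=\mathrm{GF}(2^{\sigma/2})$. Read the $N$-bit table as $8q$ polynomials $P^{(1)},\dots,P^{(8q)}$ over $\mathbb F'$, each of degree less than $k/2$. Read the seed as a pair $(a,c)$ of elements of $\mathbb F'$. Let $\Phi$ concatenate the first $\sigma/4$ bits of each $cP^{(i)}(a)$. Its output has $2q\sigma=\rho D$ bits.

We have $(k/2-1)\sigma/2\ge\rho qD/16$. By Lemma 3, each component is $(\rho qD/16,\ q2^{-\sigma/8})$-resilient. Replace the components by uniform strings one at a time. At each replacement, condition on the other polynomials, so that their outputs are functions of the seed. It follows that $\Phi$ is

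$$(\rho qD/16,\ 8q^2\,2^{-\sigma/8})\text{-resilient}. \tag{10}$$

*Cost.* Represent $\mathbb F$ and $\mathbb F'$ as extensions of $\mathrm{GF}(2^\rho)$, of degrees $qD$ and $D/(4q)$. Multiplication in an extension of degree $m$ takes $m(\log 2m)^{O(1)}$ base-field operations. Evaluating a polynomial of degree less than $m$ at $m$ points takes $m(\log 2m)^{O(1)}$ field operations [24, Chapters 8–10].

Step 2 evaluates $q$ polynomials at $q$ points of $\mathbb F$. It costs $q^3D(\log D)^{O(1)}$ operations, spread over $q^3D$ steps. Step 4 makes one evaluation over $\mathbb F$ and evaluates $8q$ polynomials at $k$ points of $\mathbb F'$. It costs $kD(\log D)^{O(1)}$ operations, spread over $kD$ steps. Only a constant number of epochs' data is kept, which takes $O(q^3D)$ words. This proves the first claim.

*Condition 3 of Lemma 4.* Consider any replacement from the proof of Theorem 3. Let $\tau_0$ be the step at which transmission of its table $M$ begins. Fixing $\Omega$ fixes the machine's memory at $\tau_0$. Between $\tau_0$ and $\tau$, the machine overwrites at most $S=4Bq^3D$ cells.

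List their addresses in increasing order, together with address 0. For each listed address, form a record containing that address, its content at time $\tau$, and the last address before the next listed one (or the last address in memory). There are at most $S+1$ records, and their ranges partition the address space. The record covering an address, together with the fixed memory at $\tau_0$, determines its content at $\tau$.

We may assume that the machine makes exactly $v=B(t-\tau+1)$ probes in $[\tau,t]$. For each $\pi\in\{1,\dots,S+1\}^v$, let $W_\pi$ list the records with those indices, marking missing ones as blank. This takes at most $4\rho v$ bits.

Define $f_\pi$ by simulating the machine from time $\tau$, keeping track of its new writes. If, for some $i$, the $i$th probe is outside the range of record $\pi_i$, return zero. Otherwise return the simulated output. By induction on the probes, exactly one $\pi$ passes every test, and it reproduces the true run. Thus condition 3 holds with

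$$L=(S+1)^v,\qquad\lambda=4\rho v,\qquad\epsilon'=0.$$

*The errors.* Since $\log(S+1)=O(\log D)$, a large enough $C_1$ ensures that $\rho\ge64Bq\log(S+1)$ and that $t$ lies in an epoch $e\ge4$.

In Stage 1, $v\le4BkD$, so $\lambda+\lambda'\le16BN+N/2\le(q^2-1)w$. Each replacement costs at most

$$(S+1)^{4BkD}\sqrt q\,2^{-\rho kD/(4q)}\le\sqrt q\,(S+1)^{-12BkD}.$$

In Stage 2, $v\le2BD$, so $\lambda\le8B\rho D\le\rho qD/16$. By (10), each replacement costs at most

$$(S+1)^{2BD}\,8q^2\,2^{-\rho D/(16q)}\le8q^2(S+1)^{-2BD}.$$

Both bounds are at most $2^{-D}$, because $S\ge8q^2$. Each of the two reference trajectories needs at most $8(n-1)$ replacements, after which the transcripts have the same law. This proves the second claim. ∎

**Remark 2.** With $D=\Theta(B)$, agents performing $\operatorname{polylog}B$ operations per link and step defeat an eavesdropper performing $B$. The proof needs long words to absorb the factor $(S+1)^v$. We make no claim for short words or for the practicality of the constants.

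## 6. Application to Formation Control

In the case study of [4], each robot measures one moving target, and the team keeps a formation around the targets' center. Suppose that the targets stay in $[0,1]^2$ and that each coordinate changes by at most $\bar v>0$ per step. Round the coordinates to multiples of $1/R$ and run (2) on both, treating each pair of messages as one.

Theorems 2 and 3 still apply, since their proofs use only that the underlying algorithm is causal, deterministic and finite-state. Take $\ell(t)=\sqrt{t+1}$. For $t\ge\Delta$, every robot knows each coordinate of the current center to within

$$\frac1{2R}+\bar v\Delta.$$

The estimates are those of the conventional algorithm, so masking does not affect any motion controller driven by them.

Now let an observer that hears the messages, but does not see the vehicles, output an estimate $y(t)$ of one target coordinate. For large $t$, there are two admissible motions that agree up to time $t-\ell(t)$ and end with that coordinate equal to 0 and 1. The two mean absolute errors sum to

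$$\mathbb E_ry(t)+1-\mathbb E_{r'}y(t)\ge1-\operatorname{Adv}(t,\ell(t)).$$

Hence the observer's worst-case error is at least $1/2-o(1)$, which is asymptotically no better than always guessing the midpoint. In contrast with (5), this bound does not shrink as tracking becomes more accurate.

## 7. Conclusion

For quantized references and finite-rate links, exact keyless consensus necessarily reveals old samples, but it can hide recent ones from every observer satisfying Definition 1. With bounded agent and link rates, the optimal secrecy horizon is $\Theta(t/B^2)$ against large access rate $B$. The nondecreasing horizons enforceable against all observers are exactly the sublinear ones. A finite-memory version protects against bounded-speed random-access machines with long words. Short machine words, curious participants and active attacks are not covered by these results.

## Appendix A. Proof of Lemma 2

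We store data in the digits of a real number, as in [25]. Associate with each time $\tau$ a slot $s_\tau$ of $\nu$ bits, initially zero. By the definition of width, each argument of each job can be given its own bit position in a slot inside the job's interval.

At time $t$, the system holds the slots $s_t,s_{t+1},\dots$. It first writes the bits of $u(t)$ into all positions reserved for them. It then evaluates every job starting at $t$, and writes the results into all positions reserved for them. Finally, it discards $s_t$. By induction, every job has its correct arguments when it starts.

A job on $[t,t_1)$ reads only slots before $t_1$ and writes only slots from $t_1$ on. Hence the new value of $s_\tau$ depends only on $u(t)$ and the old values $s_t,\dots,s_\tau$. The output depends only on $u(t)$ and $s_t$.

Put $\chi=2^{\nu+1}$, read each slot as an integer, and define

$$z(t)=\sum_{j\ge0}2s_{t+j}\,\chi^{-j-1}\in[0,1].$$

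Suppose that two slot sequences first differ at index $j$. Their codes are at distance between $\chi^{-j-1}$ and $\chi^{-j}$. Under the same input, their successors agree at all indices below $j-1$, so the successor codes are at distance at most $\chi^{-j+1}$. The update is therefore $\chi^2$-Lipschitz on the set of codes.

The outputs can differ only if $j=0$, when the codes are at least $1/\chi$ apart. So the output maps are uniformly Lipschitz. A real Lipschitz function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same constant. Extending each component gives a system with $d=1$ and $\log\Lambda=2\nu+2$. ∎

## Appendix B. Proof of Lemma 3

The first part is the leftover hash argument [26, Section 6.2]. Two distinct polynomials agree at a uniform point with probability at most $(g-1)2^{-w}$, by the Schwartz–Zippel lemma. If their values differ, multiplication by $c$ makes the difference uniform. Their outputs therefore collide with probability at most $(g-1)2^{-w}+2^{-w/2}$.

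Given $W$, the table is uniform on a set $\mathcal S_W$. Two independent tables from that set, hashed with the same seed, collide with probability at most

$$|\mathcal S_W|^{-1}+(g-1)2^{-w}+2^{-w/2}.$$

By Cauchy–Schwarz, the conditional distance of the seed and output from uniform is at most

$$\tfrac12\sqrt{2^{w/2}\big(|\mathcal S_W|^{-1}+(g-1)2^{-w}\big)}.$$

Since $W$ has at most $2^{(m-1)w}$ values and there are $2^{mw}$ tables, $\mathbb E|\mathcal S_W|^{-1}\le2^{-w}$. Jensen's inequality gives the stated bound.

For the second part, we use the existence theorem for strong extractors [26, Theorem 6.17]. For $K\le N$ and $\epsilon>0$, it gives a map on $N$-bit tables with seed length at most $\log N+2\log(1/\epsilon)+O(1)$ and output length $K-2\log(1/\epsilon)-O(1)$. Its seed and output are jointly $\epsilon$-close to uniform whenever the table is uniform on at least $2^K$ strings.

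Take $K=\lfloor N/4\rfloor$ and $\epsilon=2^{-\sigma/4}$. For large $N$, the seed needs at most $\sigma$ bits and the output has at least $N/16$ bits. Ignore any extra seed bits and truncate the output. If $W$ has at most $2^{N/2}$ values, then $|\mathcal S_W|<2^K$ with probability at most $2^{-N/4}$. The total error is at most $2^{-\sigma/4}+2^{-N/4}\le2^{1-\sigma/4}$. ∎

## References

[1] D. P. Spanos, R. Olfati-Saber, R. M. Murray. Dynamic consensus on mobile networks. *IFAC World Congress*, 2005.

[2] R. A. Freeman, P. Yang, K. M. Lynch. Stability and convergence properties of dynamic average consensus estimators. *IEEE CDC*, 2006.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. *IEEE Control Systems Magazine* 39(3), 2019.

[4] K. Zhang, Z. Li, Y. Wang, A. Louati, J. Chen. Privacy-preserving dynamic average consensus via state decomposition: Case study on multi-robot formation control. *Automatica* 139, 110182, 2022. arXiv:2008.03182.

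[5] Y. Wang. Privacy-preserving average consensus via state decomposition. *IEEE Trans. Automatic Control* 64(11), 2019.

[6] S. S. Kia, J. Cortés, S. Martínez. Dynamic average consensus under limited control authority and privacy requirements. *Int. J. Robust and Nonlinear Control* 25(13), 2015.

[7] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017.

[8] Y. Wang. A robust dynamic average consensus algorithm that ensures both differential privacy and accurate convergence. *IEEE CDC*, 2023.

[9] M. Ruan, H. Gao, Y. Wang. Secure and privacy-preserving consensus. *IEEE Trans. Automatic Control* 64(10), 2019.

[10] M. Maithripala, Z. Lin. Privacy-preserving dynamic average consensus by masking reference signals. arXiv:2602.05803, 2026.

[11] M. Maithripala, C. Qiu, Z. Lin. Dynamic average consensus with privacy guarantees and its application to battery energy storage systems. arXiv:2603.09904, 2026.

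[12] U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology* 5(1), 1992.

[13] C. Cachin, U. Maurer. Unconditional security against memory-bounded adversaries. *CRYPTO*, 1997.

[14] Y. Dodis, W. Quach, D. Wichs. Speak much, remember little: Cryptography in the bounded storage model, revisited. *EUROCRYPT*, 2023.

[15] C.-J. Lu. Encryption against storage-bounded adversaries from on-line strong extractors. *J. Cryptology* 17(1), 2004.

[16] S. Dziembowski, U. Maurer. On generating the initial key in the bounded-storage model. *EUROCRYPT*, 2004.

[17] G. Di Crescenzo, R. Lipton, S. Walfish. Perfectly secure password protocols in the bounded retrieval model. *TCC*, 2006.

[18] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. *CRYPTO*, 1992.

[19] R. C. Merkle. Secure communications over insecure channels. *Commun. ACM* 21(4), 1978.

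[20] P. B. Miltersen. On the cell probe complexity of polynomial evaluation. *Theoretical Computer Science* 143, 1995.

[21] M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.

[22] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Information Theory* 39(3), 1993.

[23] A. C. Yao. Should tables be sorted? *J. ACM* 28(3), 1981.

[24] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[25] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Computer and System Sciences* 50(1), 1995.

[26] S. P. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science* 7(1–3), 2012.
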